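# A Short Convergence Proof for Variational Transport in Infinite-Dimensional Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step gradient descent-ascent finds approximate first-order Nash equilibria of zero-sum games in which the maximizing player satisfies a Polyak-Łojasiewicz (PL) condition. Liu, Zhang, Yang, Babanezhad and Wang extended this guarantee to games over probability measures, with gradients estimated from particles. Their proof, like its Euclidean counterparts, shows that best responses are stable and then differentiates the value of the inner problem. We ask: *Can the analysis dispense with both steps?* We show that it can. A first-order condition at a single point proves that the square root of the inner optimality gap is Lipschitz in the opponent's strategy. Squaring this estimate gives the outer descent inequality. We recover the formal version of their main theorem on the full stepsize range, with explicit constants, and also obtain a bound that is quadratic in the errors. We derive the particle error without a reverse Poincaré inequality and make its dependence on the approximation power of the network explicit.

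## 1 Introduction

Mixed strategies of a continuous game are probability measures, so computing an equilibrium is a problem of the form $\min_\mu\max_\nu F(\mu,\nu)$ over a Wasserstein space. Liu et al. [8] proposed the variational transport algorithm for infinite-dimensional games (VTIG). It estimates Wasserstein gradients by neural networks and pushes particles along the estimates. Their main result, Theorem 4.3, stated formally as Theorem E.6, shows that VTIG reaches an approximate first-order equilibrium when $-F(\mu,\cdot)$ is $\xi$-PL.

The difficulty is to prove that a step of the minimizing player decreases $G(\mu)=\max_\nu F(\mu,\nu)$, up to errors. The established argument has five stages: quadratic growth, stability of the set of maximizers, a Danskin-type formula for $\operatorname{grad}G$, smoothness of $G$, and a bound on the bias of the computed gradient. The first stage is usually proved by constructing a gradient flow and bounding its length. In [8] it is imported from the Euclidean literature.

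We replace all five stages by one inequality. Write $G=F+\frac{\xi}{2}q^2$ with $q\ge0$, and let $L_0$ be the cross-smoothness constant of $F$. Then

$$|q(\mu',\nu)-q(\mu,\nu)|\le \frac{L_0}{\xi}\,\mathcal W_2(\mu,\mu'). \tag{1.1}$$

To prove it, we differentiate once at a point where the difference is largest.

Our contributions are the following. (1) We deduce the main theorem of [8] from (1.1), without differentiating $G$ or measuring a distance to a best response (Theorem 4.2). (2) We give a direct proof of the gradient error bound (Proposition 4.1). (3) As a by-product, we obtain linear convergence for two-sided PL games (Theorem 4.4). No lemma of [8] is used.

**Related work.** Multi-step descent-ascent for PL games and the five-stage argument are due to Sanjabi, Razaviyayn and Lee [13] and Nouiehed et al. [10], building on [7, 12]. Recent work keeps this route. Ha [5, Lemma B.2], for example, gives a self-contained Euclidean version based on an inner gradient flow. Cheng et al. [1] study Wasserstein minimax problems through transport maps under a pointwise PL condition. Variational transport for one player was introduced in [15].

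Several of our ingredients are classical. The fact that the square root of a PL gap has slope bounded below underlies the argument of Otto and Villani [11]. Examining a maximum of a difference is the comparison method for eikonal equations [6], and Daniilidis and Salas [3] prove a related comparison principle for metric slopes. Penalizing by a distance is Ekeland's device [4]. Our inner-loop recursion is the usual one [8, 12, 15]. The statistical proof combines the network linearization of [8] with the standard analysis of projected stochastic gradient descent [9]. What we add is the direct proof of (1.1) and its use in place of the Danskin route.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\rho$ for the $L^2(\rho)$-norm of a function or vector field. For tangent vectors the subscript is omitted. The push-forward of $\rho$ by $T$ is $T_\sharp\rho$.

## 2 Problem Formulation

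### 2.1 Games over the Wasserstein Space

We work in the setting of [8]. Let $\mathcal X\subset\mathbb R^d$ be convex and compact with nonempty interior, with boundary conditions that keep mass inside $\mathcal X$. The space $\mathcal M=(\mathcal P_2(\mathcal X),\mathcal W_2)$ is compact, and we denote its diameter by $2R$. Tangent vectors at $\rho$ are identified with velocity fields in $L^2(\rho)$. We call $v$ *admissible* if $\operatorname{Exp}_\rho(tv)=(\mathrm{id}+tv)_\sharp\rho$, $0\le t\le1$, is a minimizing geodesic in $\mathcal M$ of speed $\|v\|$.

Let $F:\mathcal M\times\mathcal M\to\mathbb R$ be differentiable in each variable. We use two features of the weak Riemannian structure adopted in [8, §2.1].

* **(G1)** From any $\nu$ there is a curve $(\nu_t)_{t\ge0}$ with initial velocity $b=\operatorname{grad}_\nu F(\mu,\nu)$. Along it, $\mathcal W_2(\nu_t,\nu)\le t\|b\|+o(t)$, and a differentiable functional $H$ has right derivative $\langle\operatorname{grad}H(\nu),b\rangle$ at $t=0$.
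* **(G2)** Parallel transport along a geodesic is an isometry and preserves the velocity of the geodesic.

**Assumption 2.1** (Smoothness). The functional $F$ is Lipschitz. The gradient $\operatorname{grad}_\mu F$ is $L_1$-Lipschitz in $\mu$, and $\operatorname{grad}_\nu F$ is $L_2$-Lipschitz in $\nu$, where tangent spaces are compared by parallel transport. Each of the two gradients is $L_0$-Lipschitz in the other variable.

Suppose that $H$ has an $L$-Lipschitz gradient. By (G2), $\|\operatorname{grad}H\|$ is $L$-Lipschitz. Moreover, for admissible $v$, the derivative of $t\mapsto H(\operatorname{Exp}_\rho(tv))$ differs from its initial value by at most $Lt\|v\|^2$. Integration gives

$$H(\operatorname{Exp}_\rho v)\le H(\rho)+\langle\operatorname{grad}H(\rho),v\rangle+\tfrac L2\|v\|^2. \tag{2.1}$$

Define the inner value, the gap and the *root gap* by

$$G(\mu)=\max_\nu F(\mu,\nu),\qquad u(\mu,\nu)=G(\mu)-F(\mu,\nu),\qquad q=\sqrt{2u/\xi}.$$

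Set $G^*=\min G$, $M_G=\max G-G^*$ and $M_H=\max u$.

**Assumption 2.2** ($\xi$-PL game). On $\mathcal M\times\mathcal M$ we have $\|\operatorname{grad}_\nu F\|^2\ge2\xi u$. Equivalently, $\|\operatorname{grad}_\nu F\|\ge\xi q$.

It matters that (G1) asks only for forward motion. If backward motion were also possible everywhere, Assumption 2.2 at a maximizer of $u$ would force $u\equiv0$. Forward motion allows gradients that point inward at the boundary. An example is $F(\mu,\nu)=\int V\,d\mu-\frac12\int|y-\bar x_\mu|^2\,d\nu(y)$, where $V$ is smooth and $\bar x_\mu$ is the mean of $\mu$.

### 2.2 Measuring Approximate Equilibria

The first-order errors of a pair $(\mu,\nu)$ are

$$\mathcal J_\mu=-\min_{\mathcal W_2(\mu',\mu)\le1}\langle\operatorname{grad}_\mu F,\operatorname{Exp}_\mu^{-1}\mu'\rangle,\qquad 
\mathcal J_\nu=\max_{\mathcal W_2(\nu',\nu)\le1}\langle\operatorname{grad}_\nu F,\operatorname{Exp}_\nu^{-1}\nu'\rangle .$$

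If both are at most $\tau$, the pair is a $\tau$-approximate infinite-dimensional first-order Nash equilibrium ($\tau$-IFNE). By the Cauchy-Schwarz inequality,

$$0\le\mathcal J_\mu\le\min\{1,2R\}\,\|\operatorname{grad}_\mu F\|,\qquad 0\le\mathcal J_\nu\le\|\operatorname{grad}_\nu F\|. \tag{2.2}$$

## 3 The Variational Transport Algorithm

### 3.1 Updates of the Two Players

A *step for $H$ with stepsize $\eta$* replaces $\rho$ by $(\mathrm{id}-\eta g)_\sharp\rho$, where $g=\nabla\widetilde f$ is a random estimate of $\operatorname{grad}H(\rho)$. For $k=0,\dots,K_\mu-1$, VTIG does the following.

1. From $\nu_k$, it takes $K_\nu$ steps for $-F(\mu_k,\cdot)$ with stepsize $\eta^\nu$, reaching $\nu_{k+1}$.
2. From $\mu_k$, it takes one step for $F(\cdot,\nu_{k+1})$ with stepsize $\eta^\mu$, reaching $\mu_{k+1}$.

**Assumption 3.1** ([8, §2.1 and Assumption 4.1]). Every estimate $\nabla\widetilde f$ is $h$-Lipschitz, and the steps map $\mathcal X$ into itself.

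When $\eta<1/h$, the map $\mathrm{id}-\eta g$ is the gradient of the convex function $|x|^2/2-\eta\widetilde f(x)$. Gradients of convex functions are optimal transport maps (see [14, Theorem 2.12], and [2] for the periodic case). Hence $-\eta g$ is admissible.

As in [8, (4.1)], the gradient errors $\bar\varepsilon_\mu$ and $\bar\varepsilon_\nu$ are upper bounds for

$$\mathbb E\|g-\operatorname{grad}H(\rho)\|^2 \tag{3.1}$$

over the steps of player $\mu$ and player $\nu$, respectively.

### 3.2 Gradient Estimation from Particles

The estimates come from a variational form $H(\rho)=\sup_f\{\int f\,d\rho-F^*(f)\}$. Suppose that $\rho$ has a density and that the supremum is attained at $f^*\in C^1$. Then $\rho'\mapsto H(\rho')-\int f^*d\rho'$ is minimal at $\rho$. Differentiating along flows of smooth vector fields supported in the interior of $\mathcal X$ gives $\operatorname{grad}H(\rho)=\nabla f^*$.

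The function $f^*$ is fitted by a network

$$f_\beta(x)=\frac1{\sqrt w}\sum_{i=1}^w b_i\,\phi(\beta_i^\top x),\qquad b_i\in\{-1,1\}.$$

Each call draws $\beta(0)\sim N(0,I_{wd}/(wd))$ and independent particles $x_0,\dots,x_{N-1}\sim\rho$, as in the resampling version analyzed in [8]. With $\mathcal B$ the ball of radius $r$ about $\beta(0)$, it runs

$$\beta(s+1)=\Pi_{\mathcal B}\big(\beta(s)-N^{-1/2}Z_s\big),\qquad Z_s=\nabla_\beta\big[F^*(f_\beta)-f_\beta(x_s)\big]_{\beta=\beta(s)}.$$

The output is $\widetilde f=f_{\widehat\beta}$, where $\widehat\beta=N^{-1}\sum_{s<N}\beta(s)$.

## 4 Main Results

We bound the gradient error in §4.1, state the main theorem in §4.2, and treat two-sided PL games in §4.3. The statistical result concerns a single call of the estimator, and the convergence theorems see the estimator only through (3.1). None of them requires the variational form to hold on all of $\mathcal M$.

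### 4.1 Statistical Analysis

Fix one call and condition on the past. Following [8], assume that $|x|\le1$ on $\mathcal X$, that $\phi(0)=0$, and that $\phi'$ is Lipschitz. Assume also that $F^*$ is $\gamma$-strongly convex and $L$-smooth on $L^2(m)$, where $m$ is normalized Lebesgue measure on $\mathcal X$. The approximation error of the network class is

$$A=\mathbb E\alpha^2,\qquad \alpha=\min_{\beta\in\mathcal B}\big(\|f_\beta-f^*\|_m+\|\nabla f_\beta-\nabla f^*\|_\rho\big).$$

**Proposition 4.1** (Gradient Error). There is a constant $C$, depending only on $\mathcal X,\gamma,L$ and $\phi$, such that for $1\le r\le\sqrt w$,

$$\mathbb E\|\nabla\widetilde f-\nabla f^*\|_\rho^2\le C\Big(\frac{r^2}{\sqrt N}+\frac{r^4}{w}+A\Big). \tag{4.1}$$

*Proof.* The proof is in §A. □

The analysis in [8, §C.3 and §D.3] treats $f^*$ as a member of the network class, which is the case $A=0$. For wide networks with $N_\mu$ and $N_\nu$ particles, (4.1) then gives the rates $\bar\varepsilon_\mu=\mathcal O(N_\mu^{-1/2})$ and $\bar\varepsilon_\nu=\mathcal O(N_\nu^{-1/2})$ of [8, (4.3)]. Without an approximation hypothesis these rates are false, as Remark A.1 shows.

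### 4.2 Convergence to an IFNE

We use the constants of [8]:

$$\widetilde L=L_1+\frac{L_0^2}{\xi},\qquad \widehat L=\frac1{\eta^\mu}-\frac{\widetilde L}2,\qquad \sigma=1-\frac{\xi\eta^\nu}2\in(0,1),\qquad \widehat M_H=\max\Big\{M_H,\frac{\eta^\nu\bar\varepsilon_\nu+1}{1-\sigma}\Big\}.$$

**Theorem 4.2** (Convergence for PL Games). Let Assumptions 2.1, 2.2 and 3.1 hold, with $0<\eta^\mu<\min\{1/h,2/\widetilde L\}$ and $0<\eta^\nu<\min\{1/h,1/(4L_2)\}$. Given $\theta>0$, suppose that

$$K_\nu\ge\log\frac{(1-\sigma)\widehat M_H-\eta^\nu\bar\varepsilon_\nu}{\theta}\Big/\log\frac1\sigma, \tag{4.2}$$

and put

$$\Delta=L_0\sqrt{\frac{\eta^\nu\bar\varepsilon_\nu+\theta}{2\xi(1-\sigma)}},\qquad S=\Delta+\sqrt{\bar\varepsilon_\mu},\qquad c=\eta^\mu\widehat L\in(0,1).$$

Then every $k<K_\mu$ satisfies

$$\mathbb E\,\mathcal J_\nu(\mu_k,\nu_{k+1})\le\frac{4L_2\Delta}{L_0}, \tag{4.3}$$

and some $k<K_\mu$ satisfies both

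$$\mathbb E\,\mathcal J_\mu^2(\mu_k,\nu_{k+1})\le\frac4{\widehat L}\Big(S+\frac{2R}{\eta^\mu}\Big)^2\Big(2RS+\frac{M_G}{K_\mu}\Big) \tag{4.4}$$

and

$$\mathbb E\,\mathcal J_\mu^2(\mu_k,\nu_{k+1})\le\frac{2M_G}{c\,\eta^\mu K_\mu}+\frac{18S^2}{c^2}. \tag{4.5}$$

*Proof.* The proof is in §B. □

**Remark 4.3** (Comparison with [8]). Inequality (4.3) is (E.24) of Theorem E.6 there. Inequality (E.23) has $2\widetilde LR+L_G$, with a constant $L_G\ge0$, where (4.4) has $2R/\eta^\mu$. Thus (4.4) implies (E.23) with implied constant $2\max\{1,(\eta^\mu\widetilde L)^{-2}\}$. Three points of reading should be noted.

* Some dependence of the implied constant on $\eta^\mu$ is unavoidable. As $\eta^\mu\to0$, the iterates $\mu_k$ stop moving while $1/\widehat L\to0$. The term $2R/\eta^\mu$ also appears in [8, (E.34)].
* The abbreviated display in Theorem 4.3 of [8] omits the additive constants inside the square. Read literally, it would give exact stationarity after one exact gradient step, so we read it as shorthand for Theorem E.6.
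* The statements in [8] print the Lipschitz constant $L_\nu$ in the bound on $\eta^\nu$. Their algorithm and proof use $L_2$, as we do.

Bound (4.5) is quadratic in $S$, whereas (4.4) is linear for small $S$. Fix the stepsizes and take $\theta=\tau^2$, $K_\mu\asymp\tau^{-2}$ and $K_\nu\asymp\log(1/\tau)$. If both gradient errors are $\mathcal O(\tau^2)$, then (4.3) and (4.5) give an $\mathcal O(\tau)$-IFNE in expectation. By Proposition 4.1, $N_\mu,N_\nu\asymp\tau^{-4}$ particles suffice when $w^{-1}$ and $A$ are $\mathcal O(\tau^2)$.

### 4.3 Convergence to the Minimax Value

The same descent inequality gives a linear rate when both players satisfy a PL condition. Let

$$U=\sigma^{K_\nu}M_H+\eta^\nu\bar\varepsilon_\nu\frac{1-\sigma^{K_\nu}}{1-\sigma},\qquad \widetilde\Delta^2=\frac{L_0^2\,U}{2\xi}. \tag{4.6}$$

**Theorem 4.4** (Two-Sided PL Games). Let Assumptions 2.1, 2.2 and 3.1 hold, and suppose that $\|\operatorname{grad}_\mu F(\mu,\nu)\|^2\ge2\xi_1\big(F(\mu,\nu)-\min F(\cdot,\nu)\big)$ for all $\mu,\nu$. Take $\eta^\nu$ as in Theorem 4.2 and $0<\eta^\mu<\min\{1/h,1/(4\widetilde L)\}$, with $\widetilde\sigma=1-\xi_1\eta^\mu/2\in(0,1)$. Then

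$$\mathbb E\,G(\mu_k)-G^*\le\widetilde\sigma^k\big(G(\mu_0)-G^*\big)+6\,\frac{1-\widetilde\sigma^k}{1-\widetilde\sigma}\,\eta^\mu\big(\bar\varepsilon_\mu+\widetilde\Delta^2\big).$$

*Proof.* The proof is in §C. □

This differs from the printed Theorem 4.5 of [8] in two ways. Our error term carries a factor $6$, and we do not claim the factor $1$. Our initial value is $G(\mu_0)$, as in their derivation (F.13), whereas their statement has $F(\mu_0,\nu_1)$.

## References

[1] CHENG, X., XIE, Y., ZHU, L. and ZHU, Y. (2025). Worst-case generation via minimax optimization in Wasserstein space. *arXiv:2512.08176*.

[2] CORDERO-ERAUSQUIN, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* **329** 199–202.

[3] DANIILIDIS, A. and SALAS, D. (2021). Determination of functions by metric slopes. *arXiv:2109.13721*.

[4] EKELAND, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47** 324–353.

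[5] HA, J. (2026). Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. *arXiv:2610.07814*.

[6] ISHII, H. (1987). A simple, direct proof of uniqueness for solutions of the Hamilton-Jacobi equations of eikonal type. *Proc. Amer. Math. Soc.* **100** 247–251.

[7] KARIMI, H., NUTINI, J. and SCHMIDT, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*.

[8] LIU, L., ZHANG, Y., YANG, Z., BABANEZHAD, R. and WANG, Z. Infinite-dimensional game optimization via variational transport. Our numbering refers to this manuscript. A version appeared as: Infinite-dimensional optimization for zero-sum games via variational transport, *ICML 2021*, PMLR **139** 7033–7044.

[9] NEMIROVSKI, A., JUDITSKY, A., LAN, G. and SHAPIRO, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19** 1574–1609.

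[10] NOUIEHED, M., SANJABI, M., HUANG, T., LEE, J. D. and RAZAVIYAYN, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. *arXiv:1902.08297*.

[11] OTTO, F. and VILLANI, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173** 361–400.

[12] POLYAK, B. T. (1963). Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.* **3** 643–653.

[13] SANJABI, M., RAZAVIYAYN, M. and LEE, J. D. (2018). Solving non-convex non-concave min-max games under Polyak-Łojasiewicz condition. *arXiv:1812.02878*.

[14] VILLANI, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

[15] YANG, Z., ZHANG, Y., CHEN, Y. and WANG, Z. (2020). Variational transport: A convergent particle-based algorithm for distributional optimization. *arXiv:2012.11554*.

## A Proof of the Gradient Error Bound

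The networks in question are nearly linear in $x$, and the values of a linear function control its gradient. Below, $\lesssim$ hides constants depending only on $\mathcal X,\gamma,L$ and $\phi$.

*Proof of Proposition 4.1.* Let $h_0$ be the Lipschitz constant of $\phi'$, and set

$$D=|\beta(0)|+r,\qquad \zeta=\frac{h_0D^2}{\sqrt w},\qquad P=|\phi'(0)|+\frac{h_0D}{\sqrt w},\qquad z(\beta)=\frac{\phi'(0)}{\sqrt w}\sum_ib_i\beta_i.$$

For $p\le8$, Gaussian moment bounds give $\mathbb ED^p\lesssim r^p$ and $\mathbb EP^p\lesssim1$. In particular $\mathbb E\zeta^2\lesssim r^4/w$. For $\beta,\beta'\in\mathcal B$ and $x\in\mathcal X$, Taylor's formula applied to each neuron yields

$$|f_\beta(x)-z(\beta)^\top x|\le\zeta,\qquad |\nabla f_\beta(x)-z(\beta)|\le\zeta, \tag{A.1}$$

$$|f_\beta|\le PD,\qquad|\nabla_\beta f_\beta|\le P,\qquad |f_{\beta'}-f_\beta-\langle\nabla_\beta f_\beta,\beta'-\beta\rangle|\le2\zeta. \tag{A.2}$$

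**Function values.** Let $\beta^\circ$ attain $\alpha$, and put $Y_s=\|f_{\beta(s)}-f^*\|_m$. The functional $\Phi(f)=F^*(f)-\int f\,d\rho$ is $\gamma$-strongly convex and $L$-smooth, with $\Phi'(f^*)=0$. Given the initialization and the earlier particles, $Z_s$ has mean $\bar Z_s=\nabla_\beta\Phi(f_{\beta(s)})$.

By (A.2), the function $\langle\nabla_\beta f_{\beta(s)},\beta(s)-\beta^\circ\rangle$ lies within $\alpha+2\zeta$ of $f_{\beta(s)}-f^*$ in $L^2(m)$. Pairing it with $\Phi'(f_{\beta(s)})$ gives

$$\langle\bar Z_s,\beta(s)-\beta^\circ\rangle\ge\gamma Y_s^2-LY_s(\alpha+2\zeta)\ge\frac\gamma2Y_s^2-\frac{L^2}{2\gamma}(\alpha+2\zeta)^2. \tag{A.3}$$

Also $|Z_s|\le P(LY_s+2)$ and $Y_s\le PD+\|f^*\|_m$. The deterministic number $\|f^*\|_m$ is at most $\alpha+PD$ for every initialization, so $\|f^*\|_m^2\lesssim A+r^2$. Hence $\mathbb E|Z_s|^2\lesssim A+r^2$.

Since projection is nonexpansive,

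$$|\beta(s+1)-\beta^\circ|^2\le|\beta(s)-\beta^\circ|^2-\frac2{\sqrt N}\langle Z_s,\beta(s)-\beta^\circ\rangle+\frac{|Z_s|^2}N.$$

Take expectations, sum over $s$ and insert (A.3). This gives

$$\frac1N\sum_{s<N}\mathbb EY_s^2\lesssim\frac{r^2}{\sqrt N}+\frac{r^4}w+A. \tag{A.4}$$

**Gradients.** Let $\lambda>0$ be the least eigenvalue of $\int xx^\top dm$. The two parts of (A.1) give, respectively,

$$\sqrt\lambda\,|z(\beta(s))-z(\beta^\circ)|\le Y_s+\alpha+2\zeta,\qquad 
\|\nabla\widetilde f-\nabla f^*\|_\rho\le|z(\widehat\beta)-z(\beta^\circ)|+\alpha+2\zeta.$$

Because $z$ is linear, Jensen's inequality and (A.4) prove (4.1). □

**Remark A.1.** By (A.1), $\|\nabla\widetilde f-\nabla f^*\|_\rho\ge\min_{z\in\mathbb R^d}\|\nabla f^*-z\|_\rho-\zeta$. Suppose that $\nabla f^*$ is not $\rho$-almost everywhere constant. Then, for fixed $r$ and large $w$, the expected error stays bounded away from zero for every $N$. So the term $A$ cannot be dropped from (4.1).

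## B Proof of Convergence for PL Games

### B.1 The Root Gap

**Lemma B.1.** Under Assumptions 2.1 and 2.2, for all $\mu,\mu',\nu\in\mathcal M$,

$$\text{(i)}\ \ q(\mu',\nu)\le q(\mu,\nu)+\frac{L_0}\xi\mathcal W_2(\mu,\mu'),\qquad\quad\text{(ii)}\ \ \|\operatorname{grad}_\nu F(\mu,\nu)\|\le2L_2\,q(\mu,\nu).$$

*Proof.* (i) Let $\rho$ maximize the continuous function $q(\mu',\cdot)-q(\mu,\cdot)$ on the compact space $\mathcal M$. Write $q,q'$ for the root gaps and $b,b'$ for the $\nu$-gradients of $F$ at $(\mu,\rho)$ and $(\mu',\rho)$. Since $\|b'-b\|\le L_0\mathcal W_2(\mu,\mu')$, it suffices to show $\xi(q'-q)\le\|b'-b\|$. We may assume $q'>q$. Move from $\rho$ with velocity $b$, using (G1).

If $q=0$, then $F(\mu,\cdot)$ cannot increase, so $b=0$. The PL condition gives $\xi q'\le\|b'\|$, as required.

If $q>0$, the two root gaps have derivatives $-\|b\|^2/(\xi q)$ and $-\langle b',b\rangle/(\xi q')$. Their difference is maximal at $\rho$, so $\langle b',b\rangle\ge(q'/q)\|b\|^2$. As $\|b\|\ge\xi q>0$,

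$$\|b'-b\|\ge\frac{\langle b'-b,b\rangle}{\|b\|}\ge(q'-q)\frac{\|b\|}q\ge\xi(q'-q).$$

(ii) Fix $\mu$, and write $u(\cdot)=u(\mu,\cdot)$ and $b(\cdot)=\operatorname{grad}_\nu F(\mu,\cdot)$. For $t>0$, let $\rho$ minimize $u+t\,\mathcal W_2(\cdot,\nu)$. Comparing $\rho$ with $\nu$ gives $\mathcal W_2(\rho,\nu)\le u(\nu)/t$. Moving from $\rho$ with velocity $b(\rho)$ gives $\|b(\rho)\|\le t$. Hence $\|b(\nu)\|\le t+L_2u(\nu)/t$. Optimizing over $t$ and using the PL condition,

$$\|b(\nu)\|^2\le4L_2u(\nu)=2L_2\,\xi q(\mu,\nu)^2\le2L_2\,q(\mu,\nu)\|b(\nu)\|.\qquad\square$$

### B.2 The Inner Loop

**Lemma B.2.** Let $q_k=q(\mu_k,\nu_{k+1})$, and let $\eta^\nu$ be as in Theorem 4.2. Then $L_0^2\,\mathbb Eq_k^2\le4\widetilde\Delta^2$, with $\widetilde\Delta$ defined in (4.6). If (4.2) holds, then $\widetilde\Delta\le\Delta$.

*Proof.* Consider an inner step from $\nu$ to $\nu^+$, in which $g$ estimates the gradient $p$ of $u=u(\mu_k,\cdot)$ at $\nu$. By (2.1), the bound $\eta^\nu L_2\le1$ and the PL condition,

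$$u(\nu^+)\le u(\nu)-\frac{\eta^\nu}2\|p\|^2+\frac{\eta^\nu}2\|g-p\|^2\le\sigma u(\nu)+\eta^\nu\|g-p\|^2.$$

Taking expectations and iterating gives $\mathbb Eu(\nu_{k+1})\le U$, which is the first claim. The second holds because, under (4.2),

$$(1-\sigma)U\le\eta^\nu\bar\varepsilon_\nu+\sigma^{K_\nu}\big[(1-\sigma)\widehat M_H-\eta^\nu\bar\varepsilon_\nu\big]\le\eta^\nu\bar\varepsilon_\nu+\theta.\qquad\square$$

### B.3 Proof of Theorem 4.2

*Proof.* By (2.2) and Lemmas B.1(ii) and B.2, $\mathbb E\mathcal J_\nu\le2L_2\,\mathbb Eq_k\le4L_2\Delta/L_0$. This is (4.3).

Write $\eta=\eta^\mu$ and $a_k=\operatorname{grad}_\mu F(\mu_k,\nu_{k+1})$. Let $g_k$ be the estimate of $a_k$, and put $e_k=\|g_k-a_k\|+L_0q_k$. Evaluate the identity $G=F+\frac\xi2q^2$ at $(\mu_{k+1},\nu_{k+1})$. Bounding $F$ by (2.1) and $q$ by Lemma B.1(i), we get

$$\begin{aligned}
G(\mu_{k+1})&\le F(\mu_k,\nu_{k+1})-\eta\langle a_k,g_k\rangle+\frac{L_1\eta^2}2\|g_k\|^2+\frac\xi2\Big(q_k+\frac{L_0\eta}\xi\|g_k\|\Big)^2\\
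&=G(\mu_k)-\eta\langle a_k,g_k\rangle+\frac{\widetilde L\eta^2}2\|g_k\|^2+\eta L_0q_k\|g_k\|\\
&\le G(\mu_k)-c\eta\|g_k\|^2+\eta e_k\|g_k\|.
\end{aligned}\tag{B.1}$$

For a random sequence $Y$, let $[Y]=\big(K_\mu^{-1}\sum_{k<K_\mu}\mathbb E\|Y_k\|^2\big)^{1/2}$. By (3.1), Lemma B.2 and Minkowski's inequality, $[e]\le2S$ and $[a]\le[g]+S$. Summing (B.1) and applying the Cauchy-Schwarz inequality gives

$$c\eta[g]^2\le\frac{M_G}{K_\mu}+2\eta S[g]. \tag{B.2}$$

Both bounds on $\mathcal J_\mu$ follow from (B.2). Solving the quadratic inequality gives $[g]\le\sqrt{M_G/(c\eta K_\mu)}+2S/c$. Since $c<1$, (2.2) yields

$$[\mathcal J_\mu]^2\le([g]+S)^2\le\frac{2M_G}{c\eta K_\mu}+\frac{18S^2}{c^2}.$$

Next, put $B=2RS+M_G/K_\mu$. Since $\eta\|g_k\|=\mathcal W_2(\mu_k,\mu_{k+1})\le2R$, (B.2) also gives $\eta^2\widehat L[g]^2\le2B$. Using (2.2), $2RS\le B$ and $\eta\widehat L\le1$, we obtain

$$[\mathcal J_\mu]^2\le8R^2[g]^2+8R^2S^2\le\frac4{\widehat L}\Big(\frac{2R}\eta\Big)^2B+\frac2{\widehat L}\cdot\frac{2R}\eta\,SB\le\frac4{\widehat L}\Big(S+\frac{2R}\eta\Big)^2B.$$

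An index $k$ that minimizes $\mathbb E\mathcal J_\mu^2(\mu_k,\nu_{k+1})$ therefore satisfies both (4.4) and (4.5). □

## C Proof of Convergence for Two-Sided PL Games

*Proof of Theorem 4.4.* We first show that, for all $\mu$ and $\nu$,

$$\sqrt{2\xi_1(G(\mu)-G^*)}\le\|\operatorname{grad}_\mu F(\mu,\nu)\|+L_0\,q(\mu,\nu). \tag{C.1}$$

Fix $\mu$ and $t>L_0$. The function $\psi=\|\operatorname{grad}_\mu F(\mu,\cdot)\|$ is $L_0$-Lipschitz. Let $\rho$ minimize $\psi+t\,q(\mu,\cdot)$.

Suppose that $q(\mu,\rho)>0$, and move from $\rho$ with velocity $b=\operatorname{grad}_\nu F(\mu,\rho)$. By the PL condition, $tq$ decreases at rate at least $t\|b\|>0$, while $\psi$ increases at rate at most $L_0\|b\|$. This contradicts minimality, so $F(\mu,\rho)=G(\mu)$. Since $\min F(\cdot,\rho)\le G^*$, the PL condition in $\mu$ gives

$$\sqrt{2\xi_1(G(\mu)-G^*)}\le\psi(\rho)\le\psi(\nu)+t\,q(\mu,\nu).$$

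Letting $t\downarrow L_0$ proves (C.1).

In the notation of §B.3, (C.1) implies $2\xi_1(G(\mu_k)-G^*)\le(\|g_k\|+e_k)^2$. The stepsize condition gives $c\ge7/8$. For real $x,y$ we have

$$-\tfrac78x^2+xy=-\tfrac14(x+y)^2+\tfrac{23}{20}y^2-\tfrac58\big(x-\tfrac65y\big)^2.$$

Applying this identity to (B.1) with $x=\|g_k\|$ and $y=e_k$ gives

$$G(\mu_{k+1})-G^*\le\widetilde\sigma\big(G(\mu_k)-G^*\big)+\tfrac{23}{20}\,\eta^\mu e_k^2.$$

By Lemma B.2, $\mathbb Ee_k^2\le(\sqrt{\bar\varepsilon_\mu}+2\widetilde\Delta)^2\le5(\bar\varepsilon_\mu+\widetilde\Delta^2)$. Taking expectations and iterating completes the proof. □
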